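# A SHORT CONVERGENCE PROOF FOR THE EXTENDED PROJECTION METHOD FOR BILEVEL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem for the extended projection method of [1] in a real Hilbert space $H$. As in [1], the lower problem is solvable, and its mapping is Lipschitz on $H$ and is pseudomonotone and sequentially weakly continuous on the constraint set. The upper mapping is strongly monotone and Lipschitz on $H$. All parameters allowed in [1] are covered. A single inequality shows that, outside any given ball around the solution, the iterates eventually move towards the solution by a definite amount. No preliminary bound on the iterates and no lemma on real sequences is needed. Weak limits are identified by testing at two points of a segment in the constraint set.

**Keywords:** Bilevel variational inequality, half-space projection, pseudomonotone mapping, strong convergence.

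## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F,G:H\to H$. The variational inequality $VI(C,F)$ has the solution set
$$S=Sol(C,F)=\{p\in C:\ \langle F(p),v-p\rangle\ge0\ \ \forall v\in C\}.\tag{1.1}$$
The bilevel problem $BVI(C,G,F)$ asks for a point
$$u\in S\quad\text{such that}\quad\langle G(u),p-u\rangle\ge0\quad\forall p\in S.\tag{1.2}$$

Since $S$ is not known explicitly, one cannot project onto it. The method of [1] uses instead a projection onto $C$, a projection onto a half-space, and a small step along $-G$. The main result of that paper, its Theorem 3.1, gives strong convergence to the solution of (1.2) under assumptions (A₁)–(A₃) below. This note proves that theorem by a simpler argument. The only outside tools are basic facts about projections and weak convergence, and Banach's fixed point theorem for the existence of $u$.

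## 2. Overview of earlier research

The method descends from Korpelevich's extragradient method [2], its half-space version by Censor, Gibali and Reich [3], and the hybrid steepest descent method, which Yamada and Ogura [4] studied for quasi-nonexpansive mappings. After the basic extragradient estimate, the proof in [1] follows the usual route for such methods:

1. A contraction estimate for $I-tG$ and an induction show that the iterates are bounded.
2. Weak limits are shown to lie in $S$ by perturbing a test point along $F(y^k)/\|F(y^k)\|^2$, as in Vuong [5]; see also [6, Lemma 8.1]. Limits at which $F$ vanishes are treated separately. The perturbed point may leave $C$, so this step calls on pseudomonotonicity outside $C$.
3. Two cases are distinguished, according to whether $\|x^k-u\|$ is eventually nonincreasing. They are settled by the lemmas of Xu [7] and Maingé [8].

The shortest variant known to us replaces the third step by a lemma of Saejung and Yotkaew [9] or of He and Yang [10]. This moves the work of that step into the cited lemma and keeps the first two steps.

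Our proof makes two changes. First, we apply strong monotonicity at the *new* iterate $x^{k+1}$ and examine only the indices at which the distance to $u$ fails to drop enough. On these indices one inequality gives boundedness, vanishing residuals and a contradiction. This removes the first step and the two cases of the third. Second, we replace the perturbation by two test points $p+h$ and $p+2h$ in $C$, with no division and no exceptional case.

The other ingredients are known. Lemma 3.1(i) is Minty's lemma in the form of Cottle and Yao [11]. Estimate (3.8) is a shortened form of [1, Lemma 3.4], which extends the computation in [3]. The closing argument, that a sequence enters a ball and cannot leave it, is classical in this subject: compare Fukushima [12], Yamada and Ogura [4] and, recently, [13, Lemma 3.1]. All three are proved below.

## 3. Research content

**Definition 3.1.** The mapping $F$ is

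i. *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$;

ii. *weakly continuous on $C$* if $F(p_j)\rightharpoonup F(p)$ for every sequence $p_j\rightharpoonup p$ in $C$.

**Definition 3.2.** For $\beta,L>0$, a mapping $A:H\to H$ is

i. *$\beta$-strongly monotone* if $\langle A(x)-A(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in H$;

ii. *$L$-Lipschitz* if $\|A(x)-A(y)\|\le L\|x-y\|$ for all $x,y\in H$.

As in [1, Definition 3.2], the last two conditions concern all of $H$; see Remark 3.1. We write $\Pi_K$ for the projection onto a nonempty closed convex set $K$. It is nonexpansive, and $z=\Pi_K(w)$ is characterized by
$$z\in K,\qquad\langle w-z,v-z\rangle\le0\quad\forall v\in K.\tag{3.1}$$

### 3.1. Algorithm 1 (from [1])

**Initialization.** Take $x^0\in H$, constants $a,b,\tau>0$ and $\nu\in(0,1)$, and sequences with
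$$\xi_k\ge b,\qquad\gamma_k\ge0,\qquad\xi_k^2L_F^2+2\gamma_k\le1-a,\qquad\alpha_k>0,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\tag{3.2}$$
where $L_F$ is the Lipschitz constant of $F$.

**Step 1.** Compute $y^k=\Pi_C[x^k-\xi_kF(x^k)]$ and $n^k=x^k-\xi_kF(x^k)-y^k$.

**Step 2.** With $w^k=x^k-\nu\xi_kF(y^k)$ and $d_k=\langle n^k,w^k-y^k\rangle-\gamma_k\|x^k-y^k\|^2$, set
$$z^k=\begin{cases}w^k-d_k\,n^k/\|n^k\|^2&\text{if }d_k>0,\\ w^k&\text{if }d_k\le0.\end{cases}$$

**Step 3.** Set $x^{k+1}=z^k-t_kG(z^k)$, where $t_k=\tau\alpha_k$, and repeat.

The parameters of [1] satisfy $\xi_k^2\le\nu/L_F$ and $2\gamma_k\le1-\nu L_F-a$, so they satisfy (3.2). We shall not need the further requirements of [1] that $\{\xi_k\}$ converge and that $\tau<2\beta/L_G^2$.

Step 2 is the formula for $z^k=\Pi_{H_k}(w^k)$, where
$$H_k=\{v\in H:\ \langle n^k,v-y^k\rangle\le\gamma_k\|x^k-y^k\|^2\}.$$
(If $n^k=0$, then $H_k=H$ and $d_k\le0$.) By (3.1),
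$$\langle n^k,v-y^k\rangle\le0\quad\forall v\in C,\tag{3.3}$$
so $C\subset H_k$.

The following lemma contains all that we need about $S$.

**Lemma 3.1.** *Let $F$ be pseudomonotone and weakly continuous on $C$.*

(i) *$S=\{p\in C:\langle F(v),v-p\rangle\ge0\ \ \forall v\in C\}$. In particular, $S$ is closed and convex.*

(ii) *If $p_j\in C$, $p_j\rightharpoonup p$, and $\liminf_j\langle F(p_j),v-p_j\rangle\ge0$ for every $v\in C$, then $p\in S$.*

*Proof.* Given $p\in C\setminus S$, choose $q\in C$ with $\langle F(p),q-p\rangle<0$. Put $h=\theta(q-p)$ with $0<\theta\le\frac12$. For small $\theta$, convexity of $C$ and weak continuity of $F$ give
$$p+h,\ p+2h\in C,\qquad\langle F(p),h\rangle<0,\qquad\langle F(p+h),h\rangle<0.\tag{3.4}$$

(i) The inclusion $\subset$ is pseudomonotonicity. Conversely, if $p\in C\setminus S$, then $v=p+h$ violates the stated inequality.

(ii) As $C$ is weakly closed, $p\in C$. Suppose that $p\notin S$, and take $h$ as in (3.4). Then
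$$\langle F(p+h),p_j-p-h\rangle\to-\langle F(p+h),h\rangle>0.$$
For large $j$, pseudomonotonicity therefore gives $\langle F(p_j),p_j-p-h\rangle\ge0$. Hence
$$\langle F(p_j),p+2h-p_j\rangle\le\langle F(p_j),h\rangle\to\langle F(p),h\rangle<0,$$
which contradicts the hypothesis at $v=p+2h$. ∎

### 3.2. Convergence

**Theorem 3.1.** *Suppose that*

(A₁) *$Sol(C,F)\ne\emptyset$;*

(A₂) *$F$ is pseudomonotone and weakly continuous on $C$, and $L_F$-Lipschitz on $H$;*

(A₃) *$G$ is $\beta$-strongly monotone and $L_G$-Lipschitz on $H$.*

*Then $BVI(C,G,F)$ has exactly one solution $u$. The sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 1, with parameters satisfying (3.2), converge strongly to $u$.*

*Proof.* By (A₁) and Lemma 3.1(i), $\Pi_S$ is defined. By (3.1), the solutions of (1.2) are the fixed points of $\Pi_S(I-\lambda G)$, where $\lambda=\beta/L_G^2$. Expanding the square shows that this mapping is Lipschitz with constant $(1-\beta^2/L_G^2)^{1/2}<1$. So $u$ exists and is unique.

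Put $e_k=\|x^k-u\|$ and
$$R_k=\nu a\|x^k-y^k\|^2+(1-\nu)\|x^k-z^k\|^2+\tfrac12\|z^k-x^{k+1}\|^2.$$
Also put $m^k=n^k+\xi_kF(y^k)$. Since $x^k-y^k-m^k=\xi_k(F(x^k)-F(y^k))$ and $\xi_kL_F\le1$, we have
$$\|x^k-y^k-m^k\|\le\xi_kL_F\|x^k-y^k\|,\qquad\|m^k\|\le2\|x^k-y^k\|.\tag{3.5}$$

**Lemma 3.2.** *Whenever $2L_G^2t_k\le\beta$, and hence for all large $k$,*
$$e_k^2-e_{k+1}^2\ \ge\ R_k+t_k\big(\beta e_{k+1}^2+2\langle G(u),x^{k+1}-u\rangle\big).\tag{3.6}$$

*Proof of the lemma.* Omit the index $k$ and write $x^+=x^{k+1}$. Expanding the squares gives
$$2\langle m,z-y\rangle=\|x-y\|^2-\|x-y-m\|^2+\|x-z-m\|^2-\|x-z\|^2.$$
Discard the third square, and use (3.5), $z\in H_k$ and (3.2):
$$\begin{aligned}2\xi\langle F(y),z-y\rangle&=2\langle m,z-y\rangle-2\langle n,z-y\rangle\\&\ge(1-\xi^2L_F^2-2\gamma)\|x-y\|^2-\|x-z\|^2\\&\ge a\|x-y\|^2-\|x-z\|^2.\end{aligned}\tag{3.7}$$
Since $u\in H_k$, (3.1) gives $\langle w-z,z-u\rangle\ge0$. Also $\langle F(y),y-u\rangle\ge0$ by Lemma 3.1(i). Thus
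$$\langle x-z,z-u\rangle\ge\nu\xi\langle F(y),z-u\rangle\ge\nu\xi\langle F(y),z-y\rangle,$$
and (3.7) yields
$$\begin{aligned}\|x-u\|^2-\|z-u\|^2&=\|x-z\|^2+2\langle x-z,z-u\rangle\\&\ge\nu a\|x-y\|^2+(1-\nu)\|x-z\|^2.\end{aligned}\tag{3.8}$$

For Step 3, let $s=\|z-x^+\|$ and write $G(z)=G(u)+[G(x^+)-G(u)]+[G(z)-G(x^+)]$. By (A₃),
$$\begin{aligned}\|z-u\|^2-\|x^+-u\|^2&=s^2+2t\langle G(z),x^+-u\rangle\\&\ge s^2+2t\langle G(u),x^+-u\rangle+2t\beta e_{k+1}^2-2tL_G\,s\,e_{k+1}.\end{aligned}$$
Here $2tL_G\,s\,e_{k+1}\le\frac12s^2+2t^2L_G^2e_{k+1}^2\le\frac12s^2+t\beta e_{k+1}^2$. Adding (3.8) proves (3.6). ∎

We return to the theorem. Fix $\varepsilon>0$. We claim that, for all large $k$,
$$e_{k+1}\ge\varepsilon\quad\Longrightarrow\quad e_k^2-e_{k+1}^2\ge\tfrac12\beta\varepsilon^2t_k.\tag{3.9}$$

Suppose that (3.9) fails on an infinite set $J$ of indices. We may assume that (3.6) holds on $J$. For $k\in J$ we have $e_{k+1}\ge\varepsilon$ and $e_k^2-e_{k+1}^2<\frac12\beta e_{k+1}^2t_k$, so (3.6) gives
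$$\frac{R_k}{t_k}+\frac\beta2e_{k+1}^2\ \le\ 2\langle G(u),u-x^{k+1}\rangle\ \le\ 2\|G(u)\|\,e_{k+1}.\tag{3.10}$$
It follows that, along $J$,
$$e_{k+1}\le4\|G(u)\|/\beta,\qquad R_k\le8\|G(u)\|^2t_k/\beta\to0.$$
After passing to an infinite subset of $J$, we may thus assume that $x^{k+1}\rightharpoonup p$. Since $R_k\to0$, also $x^k-y^k\to0$ and $y^k\rightharpoonup p$ along $J$. For every $v\in C$, (3.3) and (3.5) give
$$\langle F(y^k),v-y^k\rangle\ge\frac1{\xi_k}\langle m^k,v-y^k\rangle\ge-\frac2b\|x^k-y^k\|\,\|v-y^k\|\to0\qquad(k\in J).$$
So $p\in S$ by Lemma 3.1(ii). Now (3.10) and (1.2) give
$$\tfrac12\beta\varepsilon^2\le2\langle G(u),u-p\rangle\le0,$$
a contradiction. Hence (3.9) holds for all $k\ge N$, for some $N$.

If $e_{k+1}\ge\varepsilon$ for every $k\ge N$, summing (3.9) would give $e_N^2\ge\frac12\beta\varepsilon^2\sum_{k\ge N}t_k=\infty$. So $e_k<\varepsilon$ for some $k>N$. This inequality then persists, because (3.9) excludes $e_k<\varepsilon\le e_{k+1}$. As $\varepsilon$ was arbitrary, $x^k\to u$. Finally, (3.6) now gives $R_k\to0$ along the whole sequence, so $y^k\to u$. ∎

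**Remark 3.1.** The statement of the theorem in [1] attaches the words "on $C$" to (A₂) and (A₃). Its definitions and proof, however, take Lipschitz continuity and strong monotonicity on $H$, as we do. The iterates may leave $C$, and the theorem is false if either assumption is imposed only at points of $C$. To see this, take $H=\mathbb R$, $C=[0,1]$, $\tau=1$ and $\alpha_k=1/(k+2)$. In both examples below, $u=0$.

- Let $G(x)=x$. Let $F(x)=1$ for $x\ge0$ and $F(x)=(x-1)/b$ for $x<0$. If $x^k<0$, then $y^k=1$, $z^k=x^k-\nu\xi_k$ and $x^{k+1}<0$. So $x^0<0$ gives $y^k=1$ for all $k$.
- Let $F=0$ and $\gamma_k=\gamma>0$. Let $G(x)=x$ for $x\ge0$ and $G(x)=x^2$ for $x<0$. If $x^k<0$, then $x^{k+1}=\gamma x^k-(\gamma x^k)^2/(k+2)$. Starting from $x^0=-4/\gamma^2$, induction gives $x^k\le-2(k+2)/\gamma^2$.

## 4. Conclusion

Under (A₁)–(A₃) and (3.2), strong convergence of the extended projection method follows from the two-point test of Lemma 3.1 and the single estimate (3.6). Boundedness is needed only at the indices where descent fails, and there (3.10) supplies it. The proof covers all parameters of [1], uses pseudomonotonicity only between points of $C$, and requires neither convergence of $\{\xi_k\}$ nor an upper bound on $\tau$.
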